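# Soft Dynamic Programming Algorithms: Convergence Proofs without Contraction

Claude

*Autonomous unpublished manuscript*

Soft dynamic programming (DP) replaces the maximum in value iteration with a generalized mean of order $p$. Singh proved that for every $p\ge 1$ the iteration converges to a unique fixed point, and that these fixed points increase to the optimal value function as $p\to\infty$. The standard proof rests on Minkowski's inequality and the contraction mapping theorem. I give a proof that needs neither. Existence, uniqueness, convergence, improvement with $p$, and the limit all follow from one comparison principle, which is proved by looking at a single action in a single state. The same argument covers every $p>0$ and gives a sharp bound on the approximation error.

## 1 Introduction

A controller that may make mistakes has reason to prefer states in which several actions are good. Singh [11], building on Rivest's work on game trees [10], expressed this preference by backing up a generalized mean of the action values. His main result says that the resulting algorithm converges, and that its limit improves to the classical DP solution as the order of the mean grows.

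The simplest earlier proof I know is Singh's own, streamlined by the general theory of Blackwell [4] and of Littman and Szepesvári [8]. Convexity gives Minkowski's inequality, which makes the mean a non-expansion. The backup is then a contraction, and Banach's theorem applies. Asadi and Littman [2] also use non-expansion and contraction for the exponential mean.

This paper replaces that chain by a comparison of the *ratio* of two value functions. The convergence proof uses only properties of the mean that are visible in its formula, together with the convergence of bounded monotone sequences of real numbers.

The devices involved have precedents. Proving uniqueness through an extremal ratio is classical; see Krasnosel'skii [7] and Yates [12]. The closest work in DP is that of Marinacci and Montrucchio [9] and of Jaśkiewicz and Nowak [6], who use scaling to study recursive utilities. The scaling argument in [6] assumes payoffs bounded away from zero, whereas Singh's theorem allows zero payoffs. I handle these by breaking ties with a second extremum, a device used for the infinity Laplacian by Armstrong and Smart [1]. The passage from comparison to convergence through upper and lower limits follows Barles and Souganidis [3]. The contribution here is to combine these ideas into a short proof of Singh's theorems with no added hypothesis.

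## 2 The Dynamic Programming Setting

A Markovian decision task has a finite state set $S$ and a set $A$ of $n$ actions. Action $a$ in state $x$ pays $r(x,a)$ and leads to state $y$ with probability $P_{xy}(a)$. The optimal value $V^*(x)$ is the largest expected return $E[\sum_{t\ge0}\gamma^t r(x_t,a_t)]$ attainable from $x$. The two assumptions are those of [11].

**Assumption 1.** $0<\gamma<1$.

**Assumption 2.** Every payoff is nonnegative.

A *value function* is any map $V:S\to[0,\infty)$. Inequalities, suprema and limits of functions are taken state by state. The action values of $V$ are

$$Q_V(x,a)=r(x,a)+\gamma\sum_{y\in S}P_{xy}(a)V(y).$$

A policy is *greedy* for $V$ if in each state $x$ it selects an action maximizing $Q_V(x,\cdot)$.

### 2.1 Elementary Facts about Means

For $u\in[0,\infty)^A$, define

$$M_p(u)=\Big[\frac1n\sum_{a\in A}u_a^p\Big]^{1/p}\quad(0<p<\infty),\qquad M_\infty(u)=\max_{a\in A}u_a .$$

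The following hold for $0<p\le\infty$, with $1/\infty=0$.

**Fact 1.** (Scaling) $M_p$ is continuous, and $M_p(\lambda u)=\lambda M_p(u)$ for $\lambda\ge0$.

**Fact 2.** (Monotonicity) If $u\le v$, then $M_p(u)\le M_p(v)$. The inequality is strict if $u_b<v_b$ at some index $b$ where $u$ is largest.

**Fact 3.** (Bounds) $n^{-1/p}\max_a u_a\le M_p(u)\le\max_a u_a$.

**Fact 4.** (Ordering) If $p\le q$, then $M_p(u)\le M_q(u)$.

Facts 1–3 are immediate from the definition. Fact 4 is classical [5] and is needed only to compare two finite orders in Theorem 2. A short proof is in the Appendix.

## 3 The Soft Fixed Point Iteration

The algorithm of order $p$ is $V_{t+1}=T_pV_t$, where

$$T_pV(x)=M_p\big(Q_V(x,\cdot)\big).$$

The case $p=\infty$ is ordinary value iteration. By Facts 1 and 2, $T_p$ is a continuous and monotone map on value functions.

### 3.1 Comparison and Convergence

**Proposition 1.** (Comparison) Let $0<p\le\infty$, and let $U$ and $W$ be value functions. If $U\le T_pU$ and $T_pW\le W$, then $U\le W$.

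*Proof:* Suppose not. Among the states where $U>0$, choose $x$ to minimize $W/U$, *breaking ties in favor of the largest $U$*. Put $\lambda=W(x)/U(x)$, so that $0\le\lambda<1$. Then $W-\lambda U$ is nonnegative everywhere, and it is positive at every $y$ with $U(y)>U(x)$. For every action $a$,

$$Q_W(x,a)-\lambda Q_U(x,a)=(1-\lambda)\,r(x,a)+\gamma\sum_{y\in S}P_{xy}(a)\,[W(y)-\lambda U(y)]\;\ge\;0. \tag{1}$$

Let $b$ maximize $Q_U(x,\cdot)$. Since $Q_U(x,b)\ge T_pU(x)\ge U(x)>\gamma U(x)$, the action $b$ either has a positive payoff or leads with positive probability to some $y$ with $U(y)>U(x)$. In both cases (1) is strict for $a=b$. Facts 1 and 2 now give

$$W(x)\;\ge\;T_pW(x)\;>\;\lambda\,T_pU(x)\;\ge\;\lambda U(x)\;=\;W(x),$$

a contradiction. ∎

**Theorem 1.** For every $0<p\le\infty$, exactly one value function $V_p^*$ is fixed by $T_p$. The iteration $V_{t+1}=T_pV_t$ converges to it from every value function $V_0$.

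*Proof:* Choose a constant $K\ge\max V_0$ with $\max r+\gamma K\le K$. By Fact 3 and induction, $0\le V_t\le K$ for all $t$. Hence $W=\liminf_t V_t$ and $U=\limsup_t V_t$ are value functions. For each $s$, monotonicity gives

$$T_p\Big(\inf_{t\ge s}V_t\Big)\;\le\;\inf_{t\ge s}V_{t+1}\;\le\;\sup_{t\ge s}V_{t+1}\;\le\;T_p\Big(\sup_{t\ge s}V_t\Big).$$

Letting $s\to\infty$ and using continuity,

$$T_pW\le W\le U\le T_pU .$$

Proposition 1 forces $U=W$, so all four terms are equal. Thus $V_t$ converges to a fixed point. Any two fixed points bound each other by Proposition 1, and so coincide. ∎

The case $p=\infty$ has its usual meaning, which is verified in the Appendix.

**Fact 5.** (Optimality) $V_\infty^*=V^*$, and every policy greedy for $V^*$ is optimal.

**Theorem 2.** If $0<p\le q\le\infty$, then $V_p^*\le V_q^*\le V^*$.

*Proof:* By Fact 4, $V_p^*=T_pV_p^*\le T_qV_p^*$. Proposition 1, applied to $T_q$, gives $V_p^*\le V_q^*$. The second inequality is the same statement for the pair $(q,\infty)$. ∎

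**Corollary 2(a).** Let $\theta=n^{-1/p}$ and $c_p=\dfrac{1-\theta}{1-\theta\gamma}\max_xV^*(x)$. Then

$$V^*-c_p\;\le\;V_p^*\;\le\;V^*. \tag{2}$$

In particular, $V_p^*\to V^*$ uniformly as $p\to\infty$.

*Proof:* Put $U=\max(V^*-c_p,\,0)$. Then $Q_U\ge Q_{V^*}-\gamma c_p$, so Fact 3 and the choice of $c_p$ give

$$T_pU\;\ge\;\theta\,T_\infty U\;\ge\;\theta\,(V^*-\gamma c_p)\;\ge\;V^*-c_p .$$

Also $T_pU\ge0$. Hence $U\le T_pU$, and Proposition 1 gives $U\le V_p^*$. The upper bound is Theorem 2. Finally, $c_p\to0$ because $\theta\to1$. ∎

### 3.2 When are the greedy policies optimal?

Let $g(x,a)=V^*(x)-Q_{V^*}(x,a)\ge0$. Let $\delta$ be the smallest positive value of $g$, with $\delta=\infty$ if there is none.

**Theorem 3.** If $\gamma c_p<\delta$, and hence for all sufficiently large finite $p$, every policy greedy for $V_p^*$ is optimal.

*Proof:* If $a$ is greedy for $V_p^*$ at $x$, then (2) gives

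$$Q_{V^*}(x,a)\;\ge\;Q_{V_p^*}(x,a)\;=\;\max_bQ_{V_p^*}(x,b)\;\ge\;V^*(x)-\gamma c_p .$$

Thus $g(x,a)<\delta$, so $g(x,a)=0$. The policy is therefore greedy for $V^*$, and Fact 5 applies. ∎

## 4 Discussion

For $p\ge1$, the results above contain Theorems 1–3 and Corollaries 1(a) and 2(a) of [11]. If Minkowski's inequality and Banach's theorem are quoted without proof, the contraction argument for Theorem 1 also takes only a few lines. The simplification is that both results drop out, and no other theorem is quoted in their place. The proof of Theorem 1 involves no convexity, no Lipschitz estimate and no Cauchy sequence. Its one lemma also replaces the separate induction that orders the fixed points in [11], and it supplies the limit in $p$.

A small example shows that the contraction estimate is not present in disguise. Take one state and two actions, with payoffs $0$ and $1$. Then

$$T_{1/2}V=\tfrac14\Big(1+2\gamma V+2\sqrt{\gamma V(1+\gamma V)}\Big).$$

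The slope of this map exceeds $\gamma$ everywhere and is unbounded near $0$. It is not a contraction in any norm, yet Theorem 1 applies. The example also shows what the present method does not give. For $p\ge1$, contraction yields the by-product $\|V_t-V_p^*\|_\infty\le\gamma^t\|V_0-V_p^*\|_\infty$. That estimate is not part of the theorems above or of their counterparts in [11], and it is false at $p=1/2$.

The range $p>0$ cannot be extended to the geometric mean, which is the case $p=0$. In the same example the backup becomes $\sqrt{\gamma V(1+\gamma V)}$, which fixes both $0$ and $\gamma/(1-\gamma^2)$.

The constant $c_p$ cannot be improved. Suppose that one action at $x$ pays $1$ and stays at $x$, while the others pay $0$ and lead to an absorbing state with zero payoffs. Then $V^*(x)=1/(1-\gamma)$ and $V_p^*(x)=\theta/(1-\theta\gamma)$, and the difference is exactly $c_p$.

## 5 Conclusion

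Soft DP converges because the generalized mean respects order and scaling, and because under discounting a positive value must be supported either by a payoff or by a successor of larger value. These two observations give the comparison principle, and the convergence theorems follow from it in a few lines each.

## Appendix

***Proof* for Fact 4:**

The case $q=\infty$ is Fact 3, and the case $u=0$ is trivial. Otherwise, scale $u$ so that $M_q(u)=1$. The difference $s^{q-1}-s^{p-1}$ is nonnegative for $s\ge1$ and nonpositive for $0<s\le1$. So for every $z\ge0$,

$$\frac{z^p-1}{p}=\int_1^z s^{p-1}\,ds\;\le\;\int_1^z s^{q-1}\,ds=\frac{z^q-1}{q}.$$

Put $z=u_a$ and average over $a$. The right side averages to $0$, so $M_p(u)\le1$. ∎

***Proof* for Fact 5:**

This is the standard verification argument. Let $V=V_\infty^*$, which exists by Theorem 1, and let $h(x,a)=V(x)-Q_V(x,a)\ge0$. Under any policy,

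$$E[r(x_t,a_t)]=E[V(x_t)-\gamma V(x_{t+1})-h(x_t,a_t)].$$

Multiply by $\gamma^t$ and sum over $t$. Since $V$ is bounded, its terms telescope:

$$E\Big[\sum_{t\ge0}\gamma^tr(x_t,a_t)\Big]=V(x_0)-E\Big[\sum_{t\ge0}\gamma^th(x_t,a_t)\Big].$$

The return is therefore at most $V(x_0)$, with equality for every policy greedy for $V$. ∎

## References

[1] S.N. Armstrong and C.K. Smart. An easy proof of Jensen's theorem on the uniqueness of infinity harmonic functions. *Calculus of Variations and Partial Differential Equations*, 37:381–384, 2010.

[2] K. Asadi and M.L. Littman. An alternative softmax operator for reinforcement learning. In *Proc. of the 34th International Conference on Machine Learning*, 2017. arXiv:1612.05628.

[3] G. Barles and P.E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4:271–283, 1991.

[4] D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36:226–235, 1965.

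[5] G.H. Hardy, J.E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[6] A. Jaśkiewicz and A.S. Nowak. On the Bellman equation in recursive stochastic dynamic programming with the CES aggregator. arXiv:2607.23475, 2026.

[7] M.A. Krasnosel'skii. *Positive Solutions of Operator Equations*. Noordhoff, Groningen, 1964.

[8] M.L. Littman and C. Szepesvári. A generalized reinforcement-learning model: Convergence and applications. In *Proc. of the Thirteenth International Conference on Machine Learning*, pages 310–318, 1996.

[9] M. Marinacci and L. Montrucchio. Unique solutions for stochastic recursive utilities. *Journal of Economic Theory*, 145:1776–1804, 2010.

[10] R.L. Rivest. Game tree searching by min/max approximation. *Artificial Intelligence*, 34:77–96, 1988.

[11] S.P. Singh. Soft dynamic programming algorithms: Convergence proofs. University of Massachusetts, Amherst. Based on a poster at CLNL-93, 1993.

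[12] R.D. Yates. A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications*, 13:1341–1347, 1995.
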